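# Beyond Control Variates: The Minimax Cost of Importance Weighted Gradients for High-Dimensional Lipschitz Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many model evaluations are needed to estimate the gradient of the $K$-particle importance weighted bound (IWAE) when a single weight can dominate. The proposal is standard Gaussian or uniform binary on $d$ latent variables, and the gradient is taken in its natural parameters. The log-weight is $G$-Lipschitz, with $d\gtrsim\log^2K$ and $G\gtrsim\log^{3/2}K$. Over all estimators that use $n\le K^2\kappa$ evaluations, biased or not, the minimax mean squared error has order $G^2\min(1,\kappa/n)$. Here $\kappa=dK/\log K$ if the evaluation points are chosen in advance, $\kappa=d+K$ if they are chosen adaptively, and $\kappa=K$ if derivatives of the model are also available. The OVIS estimator attains the first rate. We attain the second with a new unbiased, two-round estimator that uses no derivatives of the model. In this minimax sense, reparameterization is worth a factor of order $1+d/K$, and without it $d$ particles cost no more than three, up to a constant.

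## 1 Introduction

Latent variable models are usually trained by stochastic ascent on a lower bound of the log-likelihood. The importance weighted bound [1] tightens as the number of particles $K$ grows, but its standard gradient estimator loses Signal-to-Noise Ratio (SNR) along the way [2]. The doubly reparameterized estimator DReG [3] restores an SNR of order $\sqrt K$ for differentiable models. Liévin et al. [4] obtained the same order with score functions alone, through a family of control variates called OVIS. Daudel et al. [5] later proved this rate under moment assumptions.

These results let $K\to\infty$ for a fixed model, so that the effective sample size (ESS) is large. Training often takes place far from that limit. On a sigmoid belief network, Liévin et al. measured an ESS between 1 and 3.5. They recommended a biased estimator and a looser bound, and on a continuous model they still fell short of DReG. This leaves two questions. Can a better control variate overcome a low ESS? And how much is necessarily lost without reparameterization?

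This paper makes three contributions. 1) We introduce RAP (*Resample And Perturb*), an unbiased estimator for any variational family with a square-integrable score and log-weight, and bound its variance at every $K$ and ESS. 2) For factorized binary and Gaussian proposals and Lipschitz log-weights, in the range of parameters given in the abstract, we prove matching upper and lower bounds under three kinds of access to the model. OVIS is optimal among estimators that fix their evaluation points in advance, at cost $dK/\log K$. RAP lowers the cost to $d+K$, which no derivative-free method improves. 3) On an explicit Gaussian model with low ESS and $K\le d$, we show that every leave-one-out control variate has SNR $O(\sqrt{\log K/d})$, while RAP has SNR $\Omega(\sqrt{K/d})$ with twice as many evaluations.

## 2 Gradients of the Importance Weighted Bound

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

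**Importance weighted bound.** Fix a data point $x$ and let $f(z)=\log p(x,z)-\log q_\phi(z|x)$. Draw $K\ge2$ independent particles $z_k\sim q_\phi$, and write
$$f_k=f(z_k),\qquad w_k=e^{f_k},\qquad v_k=\frac{w_k}{\sum_l w_l},\qquad \hat Z=\frac1K\sum_kw_k,\qquad \mathcal L_K=\mathbb E\log\hat Z .$$

**Score function estimator.** Let $h(z)=\nabla_\phi\log q_\phi(z|x)$ and $h_k=h(z_k)$. Our standing assumption is that $f$ and $h$ are square-integrable, that $\mathbb Eh=0$, and that the usual identity $\nabla_\phi\mathcal L_K=\mathbb E\sum_k(\log\hat Z-v_k)h_k$ holds. Square-integrable control variates $c_k$ that do not depend on $z_k$ then give unbiased estimators
$$g=\sum_k\big(\log\hat Z-v_k-c_k(z_{-k})\big)h_k. \tag{1}$$

**OVIS.** Let $\ell_k=\log\sum_{l\ne k}w_l$ and let $\sigma$ be the logistic function, so that $v_k=\sigma(f_k-\ell_k)$. By OVIS we mean the high-ESS choice $c_k=\ell_k-\log K$ of [4]. It can be written as
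$$g^{\rm OVIS}=\sum_k\psi(f_k-\ell_k)\,h_k,\qquad \psi(t)=\log(1+e^t)-\sigma(t),\qquad \psi'=\sigma^2. \tag{2}$$
The function $\psi$ is increasing, convex and 1-Lipschitz. With $\Psi(t)=\mathbb E\,\psi(t-\ell_1)$, taking expectations gives
$$\nabla_\phi\mathcal L_K=K\,\mathbb E\big[\Psi(f(z))\,h(z)\big]. \tag{3}$$

**ESS and SNR.** We write $R=\sum_kv_k^2=1/\mathrm{ESS}$. For a random vector, $\operatorname{Var}[g]$ is the trace of its covariance and $\mathrm{SNR}=\|\mathbb Eg\|/\sqrt{\operatorname{Var}[g]}$.

**Lipschitz models.** Our optimality results concern the families $q_\phi(dz)\propto e^{\langle\phi,z\rangle}\nu^{\otimes d}(dz)$. Here $\nu$ is $\mathcal N(0,1)$ (the *Gaussian case*) or uniform on $\{\pm1\}$ (the *binary case*), and $h=z-\mathbb Ez$.

In the Gaussian case, $\mathcal F_G$ is the class of $G$-Lipschitz functions $f$. In the binary case, let $\partial_if(z)$ be half the change in $f$ when $z_i$ goes from $-1$ to $1$. Then $\mathcal F_G$ is the class with $\|\nabla f(z)\|\le G$ for all $z$. The standing assumption holds on $\mathcal F_G$ by dominated convergence.

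In the Gaussian case, integration by parts in (3) shows that $g^{\rm DReG}=\sum_kv_k^2\nabla f(z_k)$ is unbiased.

## 3 Variance Control at Any Effective Sample Size

When one weight dominates, (2) is essentially a multiple of one score vector. Most of that vector is noise, and the other $K-1$ evaluations do little to average it out. We therefore spend $S$ auxiliary evaluations next to the dominant particles.

**Moves.** Let $z=z(\omega)\sim q_\phi$ be generated from a random state $\omega$, which may be $z$ itself. A *move* draws, given $\omega$, a new state $\omega'$ and a square-integrable vector $\eta$ such that
$$(\omega,\omega',\eta)\overset{\rm law}=(\omega',\omega,-\eta),\qquad \mathbb E[\eta\mid\omega]=h(z). \tag{4}$$
This is an exchangeable pair with an antisymmetric function, as in Stein's method [6]. Write $z'=z(\omega')$. There are three basic examples.

- *Independent move.* Draw $z'\sim q_\phi$ afresh and set $\eta=h(z)-h(z')$. This is always available.
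- *Site move.* Suppose $q_\phi$ makes $d$ sequential choices from independent noises $\omega_1,\dots,\omega_d$. Write $h=\sum_ih^{(i)}$, where the conditional score $h^{(i)}$ has mean zero given the earlier noises. Redraw one uniformly chosen $\omega_i$ and set $\eta=d\,(h^{(i)}(\omega)-h^{(i)}(\omega'))$. Then (4) holds because $\mathbb E[h^{(i)}(\omega')\mid\omega,i]=0$.
- *Gaussian move.* For $q_\phi=\mathcal N(\phi,I)$ and $\delta\in(0,1)$, set $z'=z-\delta^2(z-\phi)-\delta\sqrt{2-\delta^2}\,\zeta$ with $\zeta\sim\mathcal N(0,I)$, and $\eta=(z-z')/\delta^2$.

**The estimator.** Draw and evaluate the $K$ particles. Then repeat the following $S$ times, independently and in parallel. Choose an index $k$ with probability $v_k^2/R$, apply the move to particle $k$, evaluate $f(z')$, and form
$$Y=\frac{R}{v_k^2}\,\Big[\psi(f_k-\ell_k)-\psi\big(f(z')-\ell_k\big)\Big]_+\,\eta . \tag{5}$$
The estimator $g^{\rm RAP}$ is the average of these $S$ vectors. It uses $K+S$ evaluations in two rounds.

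The positive part is what makes the resampling safe. By (4), a move that raises the weight can be credited to the reverse move, which lowers it. For a lowering move, convexity bounds the bracket by $v_k^2\Delta$, where $\Delta=(f(z)-f(z'))_+$. This cancels the factor $1/v_k^2$, however uneven the weights are.

Define
$$a(\omega)=\mathbb E\big[\Delta^2\|\eta\|^2\mid\omega\big],\qquad b(\omega)=\sup_{\|e\|=1}\mathbb E\big[\Delta\,|\langle e,\eta\rangle|\mid\omega\big],$$
and let $a_k,b_k$ be their values at particle $k$.

**Theorem 1.** *Under the standing assumption, for every move, $K\ge2$ and $S\ge1$, the estimator $g^{\rm RAP}$ is unbiased for $\nabla_\phi\mathcal L_K$, and*
$$\operatorname{Var}[g^{\rm RAP}]\le\frac1S\,\mathbb E\Big[R\sum_kv_k^2a_k\Big]+\mathbb E\Big[\Big(\sum_kv_k^2b_k\Big)^2\Big]. \tag{6}$$
*If $b\le\bar b$ everywhere, the last term may be replaced by $400\,\bar b^2\,\mathbb E\sum_kv_k^4$.*

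**Corollary 2.** *Let $f\in\mathcal F_G$, with any $\phi$.*

*(a) In the binary case, the site move gives*
$$\operatorname{Var}[g^{\rm RAP}]\le16G^2\Big(\frac dS\,\mathbb ER^2+\min\Big\{\mathbb ER^2,\ 400\,\mathbb E\sum_kv_k^4\Big\}\Big).$$

*(b) In the Gaussian case, the Gaussian move with $\delta\le1/(Kd(1+G))$ gives $\operatorname{Var}[g^{\rm RAP}]\le CG^2(1+d/S)$. Moreover,*
$$\limsup_{\delta\to0}\operatorname{Var}[g^{\rm RAP}]\le\operatorname{Var}[g^{\rm DReG}]+\frac{2(d+2)G^2}{S}\,\mathbb ER^2 .$$

Both results are proved in Appendix A.

**The two ESS limits.** Take $S=K$ in part (a). For a fixed binary model, $v_k=O(1/K)$ as $K\to\infty$, so the variance is $O(K^{-3})$, as in [4]. At any ESS, including $\mathrm{ESS}\approx1$, it is at most $16G^2(1+d/K)$. One unbiased estimator thus covers both limits. It also vanishes when $q_\phi$ is the exact posterior.

## 4 Optimal Variance

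We now compare all estimators, whether or not they have the form (1). Fix $\phi=0$. Each $f\in\mathcal F_G$ defines an unnormalized model $p=q_0e^f$ and a target $\Gamma(f)=\nabla_\phi\mathcal L_K|_{\phi=0}$.

An estimator knows $q_0$, $K$ and $G$, may be randomized and biased, and queries $f$ at no more than $n$ points of its choice. We distinguish three kinds of access.

- *One round:* all points are chosen, with any joint law, before any value is seen.
- *Adaptive:* each point may depend on the earlier values.
- *First order:* queries are adaptive and also return $\nabla f$, taken as zero where it does not exist.

Let $\mathrm{MSE}^*(n)=\inf_g\sup_{f\in\mathcal F_G}\mathbb E\|g-\Gamma(f)\|^2$.

**Theorem 3.** *There is an absolute constant $C_0$ such that the following holds in both the Gaussian and the binary case. Let $K\ge3$, $d\ge C_0\log^2K$ and $G\ge C_0\log^{3/2}K$. For each kind of access and all $1\le n\le K^2\kappa$,*
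$$c\,G^2\min\Big(1,\frac\kappa n\Big)\le\mathrm{MSE}^*(n)\le C\,G^2\min\Big(1,\frac\kappa n\Big),$$
*with $\kappa$ as in the table. The last column gives the order of the smallest worst-case variance of an unbiased estimator that uses at most $2K$ queries.*

| Access | $\kappa$ | Attained using | Variance |
|---|---|---|---|
| One round | $dK/\log K$ | OVIS | $G^2d/\log K$ |
| Adaptive | $d+K$ | RAP | $G^2(1+d/K)$ |
| First order | $K$ | DReG, or its binary analogue (7) | $G^2$ |

The upper bounds are proved in Appendix B and the lower bounds in Appendix C. The next three comparisons are all in the minimax sense of the theorem.

**Limits of control variates.** The one-round class contains VIMCO [7], the implemented variants of OVIS, and the estimators of [5]. It also contains antithetic and stratified schemes, and bit flips applied to every particle. None improves on (2) by more than a constant, although (2) was derived for large ESS. A second round gains a factor of order $\min(d,K)/\log K$, and further rounds gain only a constant.

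**Value of reparameterization.** Derivatives of the model reduce the cost by a factor of order $1+d/K$. This factor is of order $d$ for a few particles, and it is bounded once $K\ge d$.

**Price of a tighter bound.** Without derivatives, $\kappa$ has order $d$ throughout the range $3\le K\le d$. Tightening the bound within that range changes the cost by only a constant factor.

**Idea of the lower bounds.** We hide most of the weight in spherical caps of total proposal mass about $1/K$. The gradient is correlated with the sum of the cap directions. Finding a cap takes about $K$ queries, and learning its direction from values takes about $d$. An adaptive estimator pays these costs one after the other. A one-round estimator lands in the cap only once per $K$ queries, and learns about $\log K$ coordinates' worth of information each time.

## 5 Related Work

The closest work is OVIS [4], which extends VIMCO [7] and supplies the representation (2). Daudel et al. [5] give its rigorous large-$K$ analysis and construct variants with zero variance at the optimum. They observe that degenerate weights can put the $\sqrt K$ regime out of reach. Daudel and Roueff [8] study pathwise estimators under weight collapse. These papers analyze particular families of estimators, while Theorem 3 covers every estimator with the given access.

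Local perturbations are a familiar tool. They underlie local expectation gradients [9], the bitflip estimator [10] and Gaussian two-point methods [11]. Kunes et al. [10] also ask for optimal estimators over function classes under an evaluation budget. DisARM [12] pairs every IWAE particle with an antithetic sample, and Shi et al. [13] build control variates from Stein operators. Burda et al. [1] suggested resampling a particle by its weight to save backward passes. One-sided symmetrization is standard in concentration theory [14]. What is new in (5) is its combination with the convexity of $\psi$, which allows the perturbations to be concentrated on the dominant particles.

An analogous separation is known in learning theory. For a halfspace of mass $p$, Diakonikolas et al. [15] contrast roughly $d/p$ label queries with roughly $d+1/p$ membership queries. The difficulty of finding a hidden cap is used there and in [16]. Our one-round argument also uses the entropy bound on selection bias of Russo and Zou [17].

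## 6 Examples

### 6.1 Gaussian Model

The separation is not confined to worst-case constructions. It appears in a simple Gaussian model, even when the control variates are designed with full knowledge of that model.

**Proposition 4.** *Let $q_0=\mathcal N(0,I_d)$ and $p(z|x)=\mathcal N(\mu,I_d)$, with $d\ge2$, $K\ge3$ and $G=\|\mu\|\ge C_0\log^{3/2}K$. Then $\mathbb E[1/\mathrm{ESS}]\ge c$, and every estimator of the form (1) has*
$$\mathrm{SNR}\le C\sqrt{\log K/d}.$$
*RAP with $S=K$ and $\delta$ as in Corollary 2 has*
$$\mathrm{SNR}\ge c\sqrt{\min(1,K/d)}.$$

The proof is in Appendix D. If each coordinate of the proposal is off by a constant, then $G$ has order $\sqrt d$. For large $d$ the hypothesis then holds for all $3\le K\le d$.

### 6.2 Sigmoid Belief Network

Consider a sigmoid belief network of any depth, with a factorized proposal. Suppose that, at each latent unit, the absolute bias, $|\phi_i|$ and the total absolute weight of the incident edges are at most $B$. Since $\log\sigma$ is 1-Lipschitz, $|\partial_if|\le CB$. By Corollary 2, RAP with $S=K$ then has an average variance per coordinate of at most $CB^2(1+d/K)$, whatever the ESS.

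### 6.3 A Note on Scope

Theorem 3 concerns one gradient evaluation, a factorized proposal and a worst case over $\mathcal F_G$. It counts model evaluations, and it does not cover additional knowledge of the model or information carried between training steps. For autoregressive proposals, Theorem 1 applies but we prove no optimality. When single perturbations change $f$ by a large amount, RAP can be noisier than OVIS. We report no experiments.

## 7 Conclusion

For the high-dimensional Lipschitz models of Theorem 3, OVIS is within a constant of the best that one round of evaluations can achieve. Its remaining loss at low ESS comes from choosing the evaluation points before seeing the weights. A second round, spent near the dominant particles, reduces the cost from $dK/\log K$ to the optimal $d+K$, without bias and without loosening the bound.

## References

[1] Y. Burda, R. Grosse, R. Salakhutdinov. Importance weighted autoencoders. ICLR, 2016.

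[2] T. Rainforth et al. Tighter variational bounds are not necessarily better. ICML, 2018.

[3] G. Tucker, D. Lawson, S. Gu, C. Maddison. Doubly reparameterized gradient estimators for Monte Carlo objectives. ICLR, 2019.

[4] V. Liévin, A. Dittadi, A. Christensen, O. Winther. Optimal variance control of the score function gradient estimator for importance weighted bounds. NeurIPS, 2020.

[5] K. Daudel, M.-N. Tran, C. Zhang. Control variate design for score-function gradient estimators in importance-weighted variational inference. arXiv:2602.01412.

[6] S. Chatterjee. Stein's method for concentration inequalities. Probab. Theory Related Fields 138, 2007.

[7] A. Mnih, D. Rezende. Variational inference for Monte Carlo objectives. ICML, 2016.

[8] K. Daudel, F. Roueff. Learning with importance weighted variational inference. arXiv:2410.12035.

[9] M. Titsias, M. Lázaro-Gredilla. Local expectation gradients for black box variational inference. NeurIPS, 2015.

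[10] R. Kunes et al. Gradient estimation for binary latent variables via gradient variance clipping. arXiv:2208.06124.

[11] Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. Found. Comput. Math. 17, 2017.

[12] Z. Dong, A. Mnih, G. Tucker. DisARM: An antithetic gradient estimator for binary latent variables. NeurIPS, 2020.

[13] J. Shi, Y. Zhou, J. Hwang, M. Titsias, L. Mackey. Gradient estimation with discrete Stein operators. NeurIPS, 2022.

[14] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[15] I. Diakonikolas, D. Kane, M. Ma. Active learning of general halfspaces: Label queries vs membership queries. arXiv:2501.00508.

[16] M. Hopkins, D. Kane, S. Lovett. The power of comparisons for actively learning linear classifiers. NeurIPS, 2020.

[17] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.

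[18] L. Gross. Logarithmic Sobolev inequalities. Amer. J. Math. 97, 1975.

[19] I. Pinelis. Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. Ann. Statist. 22, 1994.

## Appendix A. Expectation and Variance of RAP

We use two standard facts [14].

- *Efron–Stein:* if $T$ is a function of independent particles and $T^{(j)}$ does not depend on particle $j$, then $\operatorname{Var}[T]\le\sum_j\mathbb E\|T-T^{(j)}\|^2$.
- *Gaussian concentration:* a centered $L$-Lipschitz function of a standard Gaussian vector has fourth moment at most $CL^4$.

### A.1 Proof of Theorem 1

**Expectation.** Let $F$ be square-integrable, and write $F=F(z)$ and $F'=F(z')$. By (4),
$$\mathbb E[Fh]=\mathbb E[F\eta]=\tfrac12\mathbb E[(F-F')\eta]=\mathbb E[(F-F')_+\eta].$$
The last step holds because $(F-F')\eta$ is the sum of $(F-F')_+\eta$ and $(F'-F)_+(-\eta)$, which have the same law.

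Given the particles, the mean of (5) is
$$\bar g=\sum_k\mathbb E_k'\Big[\eta\int_0^\Delta\sigma(f_k-\ell_k-t)^2\,dt\Big], \tag{7}$$
where $\mathbb E'_k$ averages over a move from particle $k$. Condition on the other particles and apply the identity above to $F=\psi(f(\cdot)-\ell_k)$. The $k$th terms of (7) and (2) then have the same mean, so RAP is unbiased.

**Variance.** The integrand in (7) is at most $v_k^2$. Hence $\|Y\|\le R\Delta\|\eta\|$ and $\|\bar g\|\le\sum_kv_k^2b_k$. In particular, $\mathbb E\|Y\|^2\le\mathbb E[R\sum_kv_k^2a_k]$. Now (6) follows from
$$\operatorname{Var}[g^{\rm RAP}]\le\mathbb E\|Y\|^2/S+\operatorname{Var}[\bar g].$$

**The refined bound.** Let $\bar g^{(j)}$ be (7) computed without particle $j$, with $\sigma(+\infty)=1$. For $k\ne j$, put $\tilde v_k=v_k/(1-v_j)$, $W=\sum_{l\ne k}w_l$ and $y=w_ke^{-t}$. Deleting $j$ changes the sigmoid in term $k$ from $r=y/(y+W)$ to $r'=y/(y+W-w_j)\le\tilde v_k$, and
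$$0\le r'-r=\frac{r'w_j}{y+W}\le\frac{r'v_j}{1-v_k}.$$
Therefore $\|\bar g-\bar g^{(j)}\|\le\bar b\,\rho_j$, where
$$\rho_j=v_j^2+\sum_{k\ne j}\tilde v_k^2\min\Big\{1,\frac{2v_j}{1-v_k}\Big\}.$$

Let $Q=\sum_kv_k^4$. Jensen's inequality gives $R^3\le Q$. If all $v_k\le1/2$, then $\rho_j\le v_j^2+16v_jR$, and so
$$\sum_j\rho_j^2\le(Q^{1/2}+16R^{3/2})^2\le289Q.$$
Otherwise, say $v_1>1/2$. Then $\rho_1\le2$, and $\rho_j\le5v_j+2v_j/(1-v_1)$ for $j\ne1$. Thus $\sum_{j\ne1}\rho_j\le9/2$ and $\sum_j\rho_j^2\le25\le400Q$. Efron–Stein completes the proof. ∎

### A.2 Proof of Corollary 2

**(a)** A move at site $i$ has $\Delta\le2|\partial_if|$. Its vector $\eta$ lies along coordinate $i$ and has length at most $2d$. Averaging over $i$ gives $a\le16dG^2$ and, by Cauchy–Schwarz, $b\le4G$. Apply Theorem 1.

**(b)** Translate so that $\phi=0$. By (6) and Jensen's inequality,
$$\operatorname{Var}[g^{\rm RAP}]\le K\,\mathbb E\big[v_1(a_1/S+b_1^2)\big].$$
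Given $z$, the vector $\eta$ is Gaussian with mean $z$ and covariance at most $2\delta^{-2}I$. Hence $b(z)^2\le\mathbb E[\Delta^2\mid z]\,(\|z\|^2+2\delta^{-2})$.

Realize the pair for particle 1 as $z=\bar z+\delta\xi$ and $z'=\bar z+\delta\xi'$. Here $\bar z\sim\mathcal N(0,(1-\delta^2)I)$ and $\xi,\xi'\sim\mathcal N(0,I)$ are independent. Gaussian concentration gives $\mathbb E[\Delta^4\mid\bar z]\le CG^4\delta^4$.

The variable $\bar v=\sigma(f(\bar z)-\ell_1)$ is independent of $(\xi,\xi')$ and satisfies $|v_1-\bar v|\le G\delta\|\xi\|$. Since $\mathbb Ev_1=1/K$, we get $\mathbb E\bar v\le2/K$. For any $X=X(\xi,\xi')\ge0$, Hölder's inequality now gives
$$\mathbb E[v_1\Delta^2X]\le CG^2\delta^2\|X\|_{L^4}\big(\mathbb E\bar v+G\delta\sqrt d\big)\le CG^2\delta^2\|X\|_{L^4}/K .$$
Taking $X=\|\eta\|^2=\|\xi-\xi'\|^2/\delta^2$ yields $K\mathbb E[v_1a_1]\le CG^2d$. Taking $X=2/\delta^2$, and using $K\mathbb E[\Delta^2\|z\|^2]\le CKG^2\delta^2d\le CG^2$, yields $K\mathbb E[v_1b_1^2]\le CG^2$. This proves the first claim.

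A Lipschitz function is differentiable almost everywhere. So, almost surely as $\delta\to0$,
$$Y\to2R\,\langle\nabla f(z_k),\zeta\rangle_+\,\zeta .$$
Since $\|Y\|\le G(\|z_k\|+\sqrt2\|\zeta\|)^2$, the convergence also holds in $L^2$. Given the particles, the limit has mean $g^{\rm DReG}$ and second moment at most $2(d+2)G^2R^2$. This proves the second claim. ∎

## Appendix B. Upper Bounds

**Lemma 5.** *Let $\phi=0$, $K\ge3$, $d\ge C_0\log K$ and $f\in\mathcal F_G$. Then $\operatorname{Var}[g^{\rm OVIS}]\le Cd(1+G^2/\log K)$.*

*Proof.* Write $g^{\rm OVIS}=\sum_k\lambda(v_k)z_k$, where $\lambda(v)=-\log(1-v)-v$ and $\lambda'(v)=v/(1-v)$. Let $M=\max_k\|z_k\|$.

**Reduction to a gap.** Deleting particle $j$ changes the estimator by at most $M\rho_j$, where now
$$\rho_j=\lambda(v_j)+\sum_{k\ne j}\big[\lambda(\tilde v_k)-\lambda(v_k)\big],\qquad\tilde v_k=\frac{v_k}{1-v_j}.$$
To bound $\sum_j\rho_j^2$, label the particles in decreasing order of weight. Let $\gamma$ be the largest log-weight minus the third largest.

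Take $j\ge3$. By convexity, the $k$th bracket is at most $\tilde v_kv_jv_k/(1-v_j-v_k)$. For $k\ge2$ the denominator is at least $v_k$, so these brackets sum to at most $v_j$. For $k=1$ it is at least $(1-v_1)/2$. Also $\lambda(v_j)\le v_j$. Hence $\rho_j\le4v_j/(1-v_1)$ and $\sum_{j\ge3}\rho_j\le4$.

For any set of at least two particles, $\sum_k\lambda(v_k)$ is at most 2 plus the gap between the two largest log-weights. Thus $\rho_1,\rho_2\le4+2\gamma$. Efron–Stein gives
$$\operatorname{Var}[g^{\rm OVIS}]\le C\,\mathbb E[M^2(1+\gamma^2)]. \tag{8}$$

**Size of the gap.** Let $H(t)=\mathbb E(f-t)_+^2$ and $\pi(t)=\mathbb P(f>t)$. Both base measures satisfy the logarithmic Sobolev inequality [18]
$$\mathbb E\big[F^2\log(F^2/\mathbb EF^2)\big]\le2\,\mathbb E\|\nabla F\|^2.$$
Apply it to $F=(f-t)_+$. By Jensen's inequality the left side is at least $H(t)\log(1/\pi(t))$. Also $\mathbb E\|\nabla F\|^2\le2G^2\pi(t)$; on the cube, charge each edge on which $F$ varies to an endpoint with $f>t$. So $H\le4G^2\pi/\log(1/\pi)$ when $0<\pi<1$.

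Let $t_0$ be a median of $f$. Splitting according to whether $\pi\le K^{-1/2}$ gives
$$H(t)\le8G^2\Big(\frac{\pi(t)}{\log K}+\sqrt K\,\pi(t)^2\Big)\qquad(t\ge t_0).$$
The previous bound, applied to $f$ and $-f$, also gives $H(t_0)\le3G^2$ and $\mathbb E(t_0-f)_+^2\le3G^2$. In particular, $H(t)\le6G^2+2(t_0-t)^2$ for $t<t_0$.

Let $T$ be the second largest of $K-1$ independent log-weights. Summing over which particle is largest gives $\mathbb E\gamma^2\le K\,\mathbb EH(T)$. The variable $\pi(T)$ is stochastically dominated by the second smallest of $K-1$ uniform variables. Its first two moments are therefore at most $2/K$ and $6/K^2$. For $t\le t_0$,
$$\mathbb P(T<t)\le K\,\mathbb P(f<t)^{K-2}\le K2^{3-K}\,\mathbb P(f<t).$$
Together these give
$$\mathbb E\gamma^2\le CG^2\Big(\frac1{\log K}+\frac1{\sqrt K}+K^22^{-K}\Big)\le\frac{CG^2}{\log K}.$$

**Conclusion.** On the cube $M^2=d$, and (8) proves the lemma. In the Gaussian case, the same argument covers the event $M^2\le4d$. Moreover,
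$$\mathbb E[M^4\mathbf 1_{M^2>4d}]\le CKd^2e^{-cd},\qquad\mathbb E\gamma^4\le CKG^4.$$
By Cauchy–Schwarz, the complementary event contributes at most $Cd(1+G^2)/K$ once $C_0$ is large. ∎

**Upper bounds in Theorem 3.** With first-order access, $K$ queries give DReG in the Gaussian case, and (7) with the site move in the binary case. Both are unbiased and have norm at most $4G$. In particular $\|\Gamma(f)\|\le4G$, so for $n<\kappa$ it suffices to output zero.

For $n\ge\kappa$, average as many independent copies as the budget allows. Use the estimator just described for first-order access, RAP with $S=d$ for adaptive access, and OVIS for one round. Corollary 2 and Lemma 5 give an error of at most $CG^2\kappa/n$. For the last column of the table, use a single copy, with $S=K$ for RAP. ∎

## Appendix C. Lower Bounds

### C.1 Tail Estimates

Let $D=\lfloor d/2\rfloor$. Split $z$ into two blocks $s,y$ of length $D$, ignoring a leftover coordinate. Let $\Pi$ be the projection onto the ball of radius $\sqrt D$; it fixes the cube. Let $\bar\Phi$ be the standard Gaussian tail.

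Pinelis [19] proved that $\mathbb P(\sum_iu_i\varepsilon_i\ge t)\le(2e^3/9)\bar\Phi(t)$ for every unit vector $u$, independent uniform signs $\varepsilon_i$ and $t>0$. It follows that
$$\mathbb P(\langle u,\Pi y\rangle\ge t)\le5\bar\Phi(t) \tag{9}$$
when $u$ is a fixed unit vector and $y\sim\nu^{\otimes D}$. By averaging over $u$ and using rotation invariance, (9) also holds when $y$ is fixed and $u$ is uniform on the unit sphere.

For a reverse bound, let $X$ be either $\sqrt D$ times a coordinate of a uniform unit vector, or $D^{-1/2}\sum_{i\le D}\varepsilon_i$. If $t\ge1$ and $(t+3)^4\le D$, then
$$\mathbb P(X\ge t+2/t)\ge c\,\bar\Phi(t). \tag{10}$$
Indeed, for $x^4\le D$ the first variable has density at least $c(1-x^2/D)^{(D-3)/2}\ge ce^{-x^2/2}$. By Stirling's formula, the second has atoms of mass at least $cD^{-1/2}e^{-x^2/2}$, spaced $2/\sqrt D$ apart. Integrating or summing over $[t+2/t,\,t+3/t]$ gives (10).

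### C.2 The Hard Models

Let $m=\max\{2,\lceil C_1n/\kappa\rceil\}$, where the absolute constant $C_1$ is chosen in C.5. Define $\tau,t>1$ by
$$\bar\Phi(\tau)=\frac1{10K},\qquad\bar\Phi(t)=\frac1{10m},\qquad\text{and put}\qquad A=\frac G{2t+\tau}.$$
Then $\tau^2\asymp\log K$. Since $n\le K^2\kappa$, the ratio $t/\tau$ is bounded in terms of $C_1$. We choose $C_0$ after $C_1$, large enough that
$$D\ge(t+3)^4,\qquad D\ge(4\tau)^4,\qquad A\ge2\log K.$$
The constants $c,C$ in the rest of C.2–C.4 do not depend on $C_0$ or $C_1$.

**Gates.** For unit vectors $e_1,\dots,e_m$, set
$$X_j=\langle e_j,\Pi s\rangle,\qquad M_j=\max\Big(t,\max_{l\ne j}X_l\Big),\qquad\beta_j(s)=\min\big\{1,\,(t(X_j-M_j)-1)_+\big\}.$$
The sets $\{\beta_j>0\}$ are disjoint, and each has probability at most $1/m$ by (9).

Draw the $e_j$ independently, uniformly on the sphere in the Gaussian case and on $\{\pm D^{-1/2}\}^D$ in the binary case. The event $\|s\|\ge\sqrt D$ has probability at least $c$. Given such an $s$, (9) and (10) show that, with probability at least $c/m$, we have $X_j\ge t+2/t$ and $X_l<t$ for all $l\ne j$. We can therefore fix the $e_j$ so that
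$$\sum_j\mathbb P_s(\beta_j=1)\ge c. \tag{11}$$

**Caps.** For a unit vector $u$, let $\chi_u(y)=\min\{1,\tau(\langle u,\Pi y\rangle-\tau)_+\}$. By (9) and (10), with $u$ uniform in the second bound,
$$\mathbb P_y(\chi_u>0)\le\frac1{2K},\qquad\mathbb P_{u,y}(\chi_u=1)\ge\frac cK. \tag{12}$$
Draw $u_1,\dots,u_m$ independently and uniformly on the unit sphere, and set
$$f(s,y)=A\sum_j\beta_j(s)\chi_{u_j}(y)=A\max_j\beta_j(s)\chi_{u_j}(y).$$

**Membership in $\mathcal F_G$.** In the Gaussian case, $f$ is $2tA$-Lipschitz in $s$ and $\tau A$-Lipschitz in $y$. In the binary case, flipping a bit of $s$ changes each $X_j-M_j$ by at most $4/\sqrt D$, so $\|\nabla_sf\|\le2tA$. Also $|\partial_i\chi_u|\le\tau|u_i|$, so $\|\nabla_yf\|\le\tau A$. In both cases $f\in\mathcal F_G$.

**Each query involves one cap.** Let $j(s)$ maximize $X_j(s)$, with ties broken by a fixed rule. Every other gate vanishes in a neighborhood of $s$. On the cube this includes all Hamming neighbors of $s$, since $4/\sqrt D<1/t$. Under all three kinds of access, the answer at $(s,y)$ therefore depends only on the query and on $u_{j(s)}$.

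### C.3 The Gradient Is Correlated with the Cap Directions

Let $F$ be the $y$-block of $\Gamma(f)$ and let $U=\sum_ju_j$.

**Lemma 6.** *We have $\mathbb E\|F\|^2\le4A^2\tau^2/m$ and $\mathbb E\langle F,U\rangle\ge c_2A\tau$, for an absolute constant $c_2>0$.*

*Proof.* By (3) and $\mathbb Ey=0$, we have $F=\sum_jF_j$, where
$$F_j=K\,\mathbb E_{s,y}\Big[\big(\Psi(A\beta_j(s)\chi_{u_j}(y))-\Psi(0)\big)\,y\Big].$$
The function $\Psi$ depends on the directions only through the law of $f(z)$. Replacing $u_j$ by $-u_j$ preserves that law, because $y$ is symmetric. It therefore changes the sign of $F_j$ and leaves every other $F_l$ unchanged. Hence
$$\mathbb E\|F\|^2=\sum_j\mathbb E\|F_j\|^2,\qquad\mathbb E\langle F,U\rangle=\sum_j\mathbb E\langle F_j,u_j\rangle.$$

For a unit vector $e$, the variable $\langle e,y\rangle$ has tails at most $5\bar\Phi$. So (12) gives
$$\mathbb E_y\big[|\langle e,y\rangle|\mathbf 1_{\chi_u>0}\big]\le\frac\tau{2K}+10\int_\tau^\infty\bar\Phi\le\frac{2\tau}K.$$
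Since $0\le\Psi'\le1$, it follows that $\|F_j\|\le2A\tau/m$. This proves the first bound.

We have $\mathbb P(f>0)\le1/(2K)$. So with probability at least $1/2$, all of $f_2,\dots,f_K$ vanish, and then $\ell_1\le\log K$. Thus $\Psi'\ge1/8$ on $[\log K,\infty)$, and $\Psi(A)-\Psi(0)\ge A/16$. On the support of $\chi_{u_j}$ we have $\langle u_j,y\rangle\ge\tau$. Therefore
$$\langle F_j,u_j\rangle\ge\frac{KA\tau}{16}\,\mathbb P_s(\beta_j=1)\,\mathbb P_y(\chi_{u_j}=1).$$
Take expectations, sum over $j$, and use (11) and (12). ∎

### C.4 What the Queries Reveal

Fix the estimator's internal randomness. Let $\mathcal T$ be its transcript and $\bar U=\mathbb E[U\mid\mathcal T]$.

**Lemma 7.** *Under each kind of access, $\mathbb E\|\bar U\|^2\le C_2n/\kappa+4m/D$, for an absolute constant $C_2$.*

*Proof.* Conditioning a product measure on a function of one factor leaves a product measure. By induction on the queries, the $u_j$ are independent given $\mathcal T$. For $j\ne l$, the expected inner product of their posterior means is then $\mathbb E\langle u_j,u_l\rangle=0$. Hence
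$$\mathbb E\|\bar U\|^2=\sum_j\mathbb E\big\|\mathbb E[u_j\mid\mathcal T]\big\|^2 .$$

Revealing more information can only increase each term. Fix $j$, reveal all the other directions, and write $u=u_j$. The estimator becomes a deterministic strategy that makes some number $N$ of queries involving $u$. These numbers sum over $j$ to at most $n$. With $\bar u$ the posterior mean of $u$, it suffices to prove
$$\mathbb E\|\bar u\|^2\le C\,\mathbb EN/\kappa+4/D .$$

**First-order access.** Call a query a *hit* if $\langle u,\Pi y\rangle\ge\tau$ holds at $y$ or, on the cube, at a neighbor of $y$. A miss returns only zeros.

A fixed query hits with probability at most $C_3/K$, for an absolute constant $C_3$. In the Gaussian case this is (9). On the cube, the probability is at most
$$5\bar\Phi(\tau-1/\tau)+\mathbb P\Big(\|u\|_\infty>\frac1{2\tau}\Big)\le\frac CK+2De^{-D/(8\tau^2)}\le\frac{C_3}K,$$
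using $\sqrt D\ge16\tau^2$.

Consider the $N_0$ queries that the strategy makes when all answers are zero. If $N_0>K/(2C_3)$, the first $\lfloor K/(2C_3)\rfloor$ of them all miss with probability at least $1/2$. Then $\mathbb EN\ge K/(4C_3)$, while $\|\bar u\|\le1$.

Otherwise, let $B$ be the event that one of the $N_0$ queries hits, and reveal whether $B$ occurs. Then $\mathbb P(B)\le C_3N_0/K\le1/2$ and $\mathbb EN\ge N_0/2$. On $B^c$ we have $\bar u=-\mathbb E[u\mathbf 1_B]/\mathbb P(B^c)$, so
$$\mathbb E\|\bar u\|^2\le\mathbb P(B)+\frac{\mathbb P(B)^2}{\mathbb P(B^c)}\le2\,\mathbb P(B).$$
In both cases, $\mathbb E\|\bar u\|^2\le4C_3\,\mathbb EN/K$.

**Adaptive access.** The first-order bound still applies. For a second bound, reveal $\langle u,y\rangle$ at every query, and let $P$ project onto the span of the queried vectors $y$.

By induction and rotation invariance, $(I-P)u$ is conditionally uniform on a sphere in the orthogonal complement. Hence $\bar u=Pu$. While the rank is at most $D/2$, a query increases $\|Pu\|^2$ by at most $2/D$ in conditional expectation. Therefore
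$$\mathbb E\|\bar u\|^2\le\frac{2\,\mathbb EN}D+\mathbb P(N>D/2)\le\frac{4\,\mathbb EN}D.$$
The smaller of the two bounds is at most $C\,\mathbb EN/(d+K)$.

**One round.** Now $N$ and the points $y_1,\dots,y_N$ are fixed. Let $\mathcal I=\{i:\langle u,\Pi y_i\rangle>\tau\}$. For a set $J$ of indices, let $P_J$ project onto $\operatorname{span}\{y_i:i\in J\}$. Reveal $\mathcal I$ and $P_{\mathcal I}u$, which determine all the answers. By (9) and subadditivity of Shannon entropy,
$$\mathbb E|\mathcal I|+\mathrm H(\mathcal I)\le CN\log K/K. \tag{13}$$

On $\{\mathcal I=J\}$, the posterior mean is a function of $P_Ju$. Let $\theta_J(P_Ju)$ be its direction, extended to a unit-vector function of $P_Ju$ everywhere. Put $V_J=\langle\theta_J(P_Ju),u\rangle$. The posterior mean of $V_{\mathcal I}$ is $\|\bar u\|$, so $\mathbb E\|\bar u\|^2\le\mathbb EV_{\mathcal I}^2$.

Fix $J$ and work under the prior. The variable $V_J^2$ is at most the squared projection of $u$ onto the span of $\theta_J$ and the range of $P_J$. Given $P_Ju$, the vector $\theta_J$ is fixed and the rest of $u$ is rotation invariant. So $V_J^2$ is stochastically dominated by $\|Pu\|^2$, for a fixed projection $P$ of rank $r=\min(|J|+1,D)$.

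Write $u=\xi/\|\xi\|$ with $\xi$ standard Gaussian. Since $\mathbb E[\|P\xi\|^2\mid u]=D\|Pu\|^2$, Jensen's inequality gives
$$\mathbb Ee^{D\|Pu\|^2/4}\le\mathbb Ee^{\|P\xi\|^2/4}=2^{r/2}.$$
Thus $W_J=DV_J^2/4-|J|-1$ satisfies $\mathbb Ee^{W_J}\le1$. With $p_J=\mathbb P(\mathcal I=J)$, Jensen's inequality again gives
$$\mathbb EW_{\mathcal I}-\mathrm H(\mathcal I)=\mathbb E\log\big(p_{\mathcal I}e^{W_{\mathcal I}}\big)\le\log\sum_Jp_J\,\mathbb Ee^{W_J}\le0 .$$
Combining this with (13),
$$\mathbb E\|\bar u\|^2\le\frac4D\big(\mathrm H(\mathcal I)+\mathbb E|\mathcal I|+1\big)\le\frac{CN\log K}{dK}+\frac4D .\qquad∎$$

### C.5 Completion of the Proof of Theorem 3

Choose $C_1$ so that $C_2/C_1\le c_2^2/32$, and enlarge $C_0$ so that $4/D\le c_2^2/32$. Lemma 7 then gives $\mathbb E\|\bar U\|^2\le c_2^2m/16$.

Let $\hat F$ be the $y$-block of the estimator's output. We may assume it is square-integrable. It is a function of $\mathcal T$, so it is orthogonal to $U-\bar U$. Also $\mathbb E\|U-\bar U\|^2\le m$. By Cauchy–Schwarz and Lemma 6,
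$$\sqrt m\,\big(\mathbb E\|F-\hat F\|^2\big)^{1/2}\ge\mathbb E\langle F-\hat F,U-\bar U\rangle=\mathbb E\langle F,U\rangle-\mathbb E\langle F,\bar U\rangle\ge\frac{c_2A\tau}2 .$$
With $C_1$ now fixed, $A\tau\ge cG$ and $m\le C\max(1,n/\kappa)$. The mean squared error, averaged over the hard models, is therefore at least $cG^2\min(1,\kappa/n)$. This holds for every value of the internal randomness, which proves the minimax lower bound.

Finally, suppose an unbiased estimator uses at most $2K$ queries and has variance at most $V$ on $\mathcal F_G$. Average $r=\lceil\kappa/(2K)\rceil$ independent copies. The average has the same kind of access, and it uses at most $3\kappa$ queries because $K\le\kappa$. Hence $V/r\ge cG^2$, which gives $V\ge cG^2\kappa/K$. This is the last column of the table. ∎

## Appendix D. The Gaussian Model

We prove Proposition 4. Up to an additive constant, which can be absorbed into the control variates, $f=G\xi$ with $\xi=\langle\mu,z\rangle/G\sim\mathcal N(0,1)$.

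Take $\tau$ as in C.2, so that $G/\tau\ge\log K$. With probability at least $9/10$, particles $2,\dots,K$ all have $\xi\le\tau$, and then $\ell_1\le G(\tau+1/\tau)$. Hence
$$\Psi'(G\xi)\ge1/8\qquad\text{whenever }\xi\ge\tau+1/\tau. \tag{14}$$
Unbiasedness of DReG gives $\|\nabla_\phi\mathcal L_K\|=G\,\mathbb ER$. By (14),
$$1\ge\mathbb ER=K\,\mathbb E\Psi'(G\xi)\ge\tfrac K8\bar\Phi(\tau+1/\tau)\ge c.$$
This proves the claim about the ESS. Together with Corollary 2, it also proves the claim about RAP.

Now let $g$ have the form (1), and let $\perp$ denote the component orthogonal to $\mu$. The vector $z_l^\perp$ is centered and independent of $(\xi_l,z_{-l})$, which determines its coefficient in (1). So only term $k$ survives conditioning on $z_k$:
$$\mathbb E[g^\perp\mid z_k]=\big(\Psi(G\xi_k)-\alpha_k\big)z_k^\perp$$
for a constant $\alpha_k$. These conditional means are projections of $g^\perp$ onto mutually orthogonal subspaces of $L^2$. Therefore
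$$\operatorname{Var}[g]\ge K(d-1)\operatorname{Var}[\Psi(G\xi)].$$
By (14) and monotonicity, the values of $\Psi(G\xi)$ on $\{\xi\le\tau\}$ and on $\{\xi\ge\tau+2/\tau\}$ differ by at least $G/(8\tau)$. These events have probabilities at least $1/2$ and $c/K$. Hence $\operatorname{Var}[g]\ge c\,dG^2/\log K$. Since $\|\nabla_\phi\mathcal L_K\|\le G$, the SNR is at most $C\sqrt{\log K/d}$. ∎
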